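# Simultaneous Approximation of Many Submodular Criteria by a Single Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Li, Xiu and Xu showed that a lottery over sets can give each of $k$ nonnegative submodular criteria a quarter of its own optimum, and a half if the criteria are symmetric. In contrast, every single set may leave some criterion with nothing. We prove that a single set attains the same ratios up to an additive loss. On $n$ elements, and in units of each criterion's largest absolute marginal value, this loss is $O(k\min\{k,\log n\})$. A deterministic polynomial-time algorithm achieves loss $O(k\log^3 n)$ in the value oracle model. With the same loss, it turns any lottery into one set retaining half of every expected value. Higher ratios force a loss of $\Omega(n)$ once $k\ge2$, or $k\ge3$ in the symmetric case. For asymmetric criteria the loss at ratio $\frac14$ can be $\Omega(\min\{k/\log k,\sqrt n\})$, which determines it up to logarithmic factors. Finally, if no additive loss is allowed, the number of elements that must be left to chance is $2^{\Theta(k)}$ in the worst case, for both classes.

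**Keywords** Multi-criteria · Submodular function maximization · Discrepancy · Deterministic algorithm · Existence

## 1 Introduction

Let $X$ be a ground set of $n\ge2$ elements, and write $\bar S=X\setminus S$. A function $f:2^X\to\mathbb R$ is *submodular* if the marginal value $f(S+u)-f(S)$, for $u\notin S$, never increases as $S$ grows. It is *symmetric* if $f(S)=f(\bar S)$ for all $S$. For nonnegative submodular functions $f_1,\dots,f_k$ we study

$$(P):\quad \max_{S\subseteq X}\{f_1(S),\dots,f_k(S)\}.$$

Let $O_j$ maximize $f_j$, and put

$$\mathrm{OPT}_j=f_j(O_j),\qquad L_j=\max_{S,\;u\notin S}|f_j(S+u)-f_j(S)|.$$

Constant criteria can be discarded, so we assume $L_j>0$.

### 1.1 The $k$-criteria Game with Little or No Randomness

Du, Li, Xiu and Xu [7] view $(P)$ as a game in which $k$ players share one strategy, and each compares the outcome with her own optimum. They ask which fraction $\alpha$ of the optimum can be guaranteed to everybody, and whether a suitable strategy can be found efficiently.

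Their answers for mixed and pure strategies are far apart. A lottery achieves $\frac{2^{k-1}}{2^k-1}>\frac12$ for symmetric criteria and at least $\frac{2^{k-2}}{2^k-1}>\frac14$ in general. A single set guarantees no positive fraction for three symmetric criteria, or for two general ones.

In their negative examples, one element carries the whole value of a criterion. The examples therefore leave open whether giving up the lottery costs the value of a few elements, or an amount that grows with the instance. We measure this in two ways.

**Definition 1.1** Let $\alpha\in[0,1]$ and $\gamma,\rho\ge0$.

(i) A set $S$ is an *$(\alpha,\gamma)$-deterministic solution* if
$$f_j(S)\ge\alpha\,\mathrm{OPT}_j-\gamma L_j,\quad j=1,\dots,k.$$
We call $\gamma$ the *loss*.

(ii) A random set $T$ is an *$(\alpha,\rho)$-randomized solution* if
$$\mathbf E[f_j(T)]\ge\alpha\,\mathrm{OPT}_j,\quad j=1,\dots,k,$$
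and at most $\rho$ elements $u$ have $0<\Pr[u\in T]<1$. We call these the *random elements*.

The notions of [7] are the cases $\gamma=0$ and $\rho=n$. Every outcome of an $(\alpha,\rho)$-randomized solution is an $(\alpha,\rho)$-deterministic solution.

### 1.2 Our Contributions

Let $\alpha=\frac12$ for symmetric criteria and $\alpha=\frac14$ in general. Table 1 collects the results.

1. **A single set suffices.** There is always an $(\alpha,\gamma)$-deterministic solution with $\gamma=O(k\min\{k,\log n\})$ (Theorem 4.1). In particular, the loss is bounded in terms of $k$ alone. A larger constant ratio forces loss $\Omega(n)$ for every $k\ge2$ in general, and for every $k\ge3$ in the symmetric case (Example 3.2).

2. **Such a set can be computed.** A deterministic algorithm, polynomial in both $n$ and $k$, achieves loss $O(k\log^3n)$ from value queries. It does not need the optima, which cannot be computed in this model. More generally, given the marginal probabilities of any lottery, it finds one set with half of every expected value, up to the same loss (Theorem 5.3).

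3. **For general criteria the loss is nearly linear in $k$.** For large $n$ and $k$, directed cut functions can force loss $\Omega(\min\{k/\log k,\sqrt n\})$ at ratio $\frac14$ (Theorem 4.2). Hence the optimal loss is $\min\{k,\sqrt n\}$ up to logarithmic factors. For criteria that are each increasing or decreasing, it is only $O(\sqrt k)$.

4. **Removing the loss takes exponentially many random elements.** An $(\alpha,k2^k)$-randomized solution always exists. In both classes, $2^{\Omega(k)}$ random elements can be necessary (Theorems 3.1 and 3.3). For linear criteria, $k$ are enough.

**Table 1** Summary of the bounds. The last four rows refer to the ratio in the first row.

| | Symmetric | General |
|---|---|---|
| Best ratio with loss $o(n)$ | $\frac12$ for $k\ge3$ | $\frac14$ for $k\ge2$ |
| Loss, existence | $O(k\min\{k,\log n\})$ | $O(k\min\{k,\log n\})$ |
| Loss, deterministic polynomial time | $O(k\log^3n)$ | $O(k\log^3n)$ |
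| Loss, lower bound | open | $\Omega(\min\{k/\log k,\sqrt n\})$ |
| Random elements needed for no loss | $2^{\Theta(k)}$ | $2^{\Theta(k)}$ |

### 1.3 Background and Applications

Many joint decisions are taken only once, and fairness in expectation then says little about the outcome. Work on indivisible goods and public decisions therefore asks for each player's exact fair share up to a few items [6,17]. Definition 1.1(i) is a guarantee of this type for non-monotone submodular payoffs.

The clustering problem that motivates [7] is another example. One wants a single bipartition of the data that is good under $k$ dissimilarity measures. Our algorithm finds one that cuts half of the total dissimilarity under every measure, up to the largest possible contribution of $O(k\log^3n)$ observations (Corollary 5.4).

### 1.4 Prior and Related Results

Feige, Mirrokni and Vondrák [11] proved that a uniformly random set achieves the ratios $\frac14$ and $\frac12$ in expectation. The bounded differences inequality then gives a single set with loss $O(\sqrt{n\log 2k})$, and submodular concentration [20] essentially replaces $n$ by $\mathrm{OPT}_j/L_j$. Thus ratio $\alpha-\varepsilon$ is easy to reach when marginal values are small. At ratio $\alpha$ itself, these are the best earlier bounds that we know, and they grow as the square root of the size of the instance. The same is true of the bound of Kühn and Osthus [15], who cut $m_j/2-O(\sqrt{km_j})$ edges in each of $k$ graphs with $m_j$ edges.

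For linear functions, dependence on $n$ is removed by extreme point arguments [2], and Spencer's theorem [19] gives error $O(\sqrt k)$. Dupré la Tour and Fujii [9] and Hollender, Manurangsi, Meka and Suksompong [13] obtain $O(\sqrt{k\log k})$ for non-additive functions with bounded marginal values. They control $|f_j(S)-f_j(\bar S)|$, which gives no lower bound on $f_j(S)$ for non-monotone criteria. Theorem 4.2 shows that their rate fails for our problem.

Other work compares with the best feasible compromise instead of the individual optima. This includes monotone submodular criteria [5], constraint satisfaction problems [3], and lotteries for non-monotone criteria [14]. Adamczyk, Ueltzen and Vondrák [1] recently constructed a polynomial-size family that contains a $(\frac14-\varepsilon)$-approximate set for every criterion. Different criteria may need different members of that family.

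Section 2 collects the tools. Section 3 treats solutions with few random elements, and Section 4 treats single sets. Section 5 presents the algorithm, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Facts Useful for Existence Analysis

Fix a submodular function $f$ with marginal values in $[-L,L]$, and a set $O$. We use two extensions of $f$ to $[0,1]^X$. Both correlate the elements within $O$ and within $\bar O$, and keep the two sides independent.

For independent uniform thresholds $\tau,\tau'\in[0,1]$, define
$$\hat f(x)=\mathbf E\,f\big(\{u\in O:x_u>\tau\}\cup\{u\in\bar O:x_u>\tau'\}\big).$$

**Lemma 2.1**

(i) $\hat f(\tfrac12,\dots,\tfrac12)=\frac14\big(f(\emptyset)+f(O)+f(\bar O)+f(X)\big)$.

(ii) $\hat f$ is convex in the coordinates of $O$ when those of $\bar O$ are fixed, and vice versa.

(iii) If a random set $R$ has marginal probabilities $x$, and $R\cap O$ is independent of $R\cap\bar O$, then $\mathbf Ef(R)\ge\hat f(x)$.

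*Proof* Part (i) is immediate. With one side fixed, $\hat f$ is an average of Lovász extensions of submodular functions, and these are convex [16]. This gives (ii). Since $\hat f$ agrees with $f$ on $0/1$ vectors, (iii) follows from Jensen's inequality on each side in turn. □

Let $F$ be the multilinear extension of $f$, with partial derivatives $F_u$ and $F_{uv}$. Then $|F_u|\le L$, $F_{uu}=0$ and $F_{uv}\le0$. Take independent uniform $\theta,\theta'\in[-1,1]$. Let $\theta_u=\theta$ for $u\in O$ and $\theta_u=\theta'$ otherwise. Define
$$q_u=x_u(1-x_u),\qquad \pi_u=x_u+\theta_uq_u\in[0,1],\qquad G(x)=\mathbf E\,F(\pi).$$
The function $G$ is a polynomial. It equals $\mathbf Ef(R)$ for a random set $R$ as in Lemma 2.1(iii), so $G\ge\hat f$. A common random shift is also used in [1] to control second-order terms.

**Lemma 2.2** For every $x\in[0,1]^X$ and $u\in X$,
$$G_{uu}(x)\ge0\qquad\text{and}\qquad\sum_{v\ne u}q_v\,|G_{uv}(x)|\le8L.$$

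*Proof* We have $G_{uu}=-2\,\mathbf E[\theta_uF_u(\pi)]$. This is nonnegative, because $\theta_u$ has mean zero and $F_u(\pi)$ is nonincreasing in both $\theta$ and $\theta'$.

Since $0\le\partial\pi_u/\partial x_u\le2$, we have $|G_{uv}|\le-4\,\mathbf EF_{uv}(\pi)$ for $v\ne u$. By the chain rule,
$$-\sum_vq_vF_{uv}(\pi)=-\frac{\partial}{\partial\theta}F_u(\pi)-\frac{\partial}{\partial\theta'}F_u(\pi).$$
Each term on the right has expectation at most $L$, because $F_u$ changes by at most $2L$ over an interval of length $2$. □

### 2.2 Facts Useful for Non-existence Analysis

We identify a set $S$ with its sign vector $\sigma$, where $\sigma_u=1$ for $u\in S$ and $\sigma_u=-1$ otherwise. Hamming distance is denoted by $\mathrm{dist}$.

**Fact 2.3** For every even $N$ with $2\le N\le e^{p/8}$, there is a code $C\subseteq\{-1,1\}^p$ of size $N$, closed under negation, whose pairwise distances are at least $p/4$.

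*Proof* By Hoeffding's inequality, a ball of radius $p/4$ contains at most an $e^{-p/8}$ fraction of the cube. So we can add antipodal pairs greedily until the size is $N$. □

For such a code and $i=1,\dots,p$, let $\Gamma_i$ be the graph on $C$ that joins $c$ and $c'$ whenever $c_i\ne c'_i$, with weight
$$1-\frac{p}{4\,\mathrm{dist}(c,c')}\in[0,1].$$
This graph is bipartite with $N/2$ vertices on each side. Its maximum cut is therefore its total weight $W_i$. Sharing an edge equally among the coordinates in which its ends differ is the device of [7, Theorem 3.4]. The new feature is the total weight given to the edge, which has the following effect.

**Lemma 2.4** For $\sigma\in\{-1,1\}^C$, let $\mathbf w(\sigma)=\sum_{c\in C}\sigma_c\,c\in\mathbb R^p$. Then
$$\sum_{i=1}^p\Big(\mathrm{cut}_{\Gamma_i}(\sigma)-\frac{W_i}2\Big)\le\frac{\|\mathbf w(\sigma)\|_2^2}{8}-\frac{pN}{16}.$$

*Proof* The total weight of a pair $c\ne c'$ is $\mathrm{dist}(c,c')-p/4=p/4-\langle c,c'\rangle/2$. Summing over ordered pairs, the left side equals
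$$-\frac14\sum_{c\ne c'}\Big(\frac p4-\frac{\langle c,c'\rangle}2\Big)\sigma_c\sigma_{c'}
=-\frac14\Big[\frac p4\Big(\sum_c\sigma_c\Big)^2-\frac{\|\mathbf w(\sigma)\|_2^2}{2}+\frac{pN}4\Big].$$
Dropping the first term in the bracket proves the claim. □

So a set that is balanced too well in the $p$ code coordinates cuts less than half of some $\Gamma_i$.

Orienting all edges of $\Gamma_i$ from one side to the other, in either direction, gives two directed cut functions. Each has optimum $W_i$, and they add up to $\mathrm{cut}_{\Gamma_i}$. Thus the left side in Lemma 2.4 is also the sum of $f-\mathrm{OPT}/4$ over these $2p$ *oriented criteria*.

The next two facts will be used to enforce balance.

**Fact 2.5** Let $|P|=n/2$, and put $\lambda_P(\sigma)=\sum_{u\in P}\sigma_u-\sum_{u\notin P}\sigma_u$. The directed cut function $e_P(S)=|S\cap P|\,|\bar P\setminus S|$ has $\mathrm{OPT}=n^2/4$ and $L=n/2$. If $e_P(S)\ge\mathrm{OPT}/4-\gamma L$ with $\gamma\ge0$, then $\lambda_P\ge-8\gamma$.

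*Proof* The two factors add up to $(n+\lambda_P)/2$. If $\lambda_P<0$, then
$$e_P(S)\le\frac{(n+\lambda_P)^2}{16}\le\frac{n^2}{16}+\frac{n\lambda_P}{16}.$$
Comparing with $n^2/16-\gamma n/2$ gives the claim. □

**Fact 2.6** For all large $p$ there are vectors $\mathbf g_1,\dots,\mathbf g_{6(p+1)}\in\{1\}\times[-1,1]^p$ with the following property. If $\mathbf v\in\mathbb R^{p+1}$ satisfies $|\langle\mathbf g_s,\mathbf v\rangle|\le\tau$ for at least $2(p+1)$ indices $s$, then $\|\mathbf v\|_\infty\le p^4\tau$.

*Proof* Choose the vectors independently and uniformly, and let $\delta=p^{-4}$. Scale any violating $\mathbf v=(v_0,\dots,v_p)$ to have $\|\mathbf v\|_\infty=1$, and round its entries to multiples of $\delta/(p+1)$. The result has norm $1$ and satisfies $|\langle\mathbf g_s,\mathbf v\rangle|\le2\delta$ for $2(p+1)$ indices.

There are at most $(3(p+1)/\delta)^{p+1}$ such grid vectors. Fix one. If $|v_i|<1/(2p)$ for all $i\ge1$, then $|v_0|=1$ and $|\langle\mathbf g_s,\mathbf v\rangle|>\frac12$. Otherwise $\langle\mathbf g_s,\mathbf v\rangle$ has density at most $p$. In either case $\Pr[|\langle\mathbf g_s,\mathbf v\rangle|\le2\delta]\le4\delta p$. The probability of a violation is therefore at most
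$$\Big(\frac{3(p+1)}\delta\Big)^{p+1}2^{6(p+1)}(4\delta p)^{2(p+1)}=\big(3072\,(p+1)\,p^2\delta\big)^{p+1},$$
which is less than $1$ for large $p$. □

## 3 Existence and Non-existence of Solutions with Few Random Elements

Let $\hat f_j$ and $G_j$ be the extensions of $f_j$ defined with $O=O_j$, and put
$$\beta_j=\tfrac14\big(f_j(\emptyset)+f_j(O_j)+f_j(\bar O_j)+f_j(X)\big).$$
Then $\beta_j\ge\mathrm{OPT}_j/4$, and $\beta_j\ge\mathrm{OPT}_j/2$ if $f_j$ is symmetric.

**Theorem 3.1** For any $k$ nonnegative submodular criteria, there is $x\in[0,1]^X$ with at most $k2^k$ fractional coordinates and $\hat f_j(x)\ge\beta_j$ for all $j$. Rounding $x$ independently gives a $(\frac14,k2^k)$-randomized solution, and a $(\frac12,k2^k)$-randomized solution if the criteria are symmetric.

*Proof* Start from $x=(\frac12,\dots,\frac12)$, where $\hat f_j(x)=\beta_j$. Process the at most $2^k$ cells of the Venn diagram of $O_1,\dots,O_k$ one at a time.

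A cell $Y$ lies on one side of each $O_j$, so every $\hat f_j$ is convex in $x_Y$. Choose a subgradient $\mathbf h_j$ at the current point. Replace $x_Y$ by a vertex of
$$\{y\in[0,1]^Y:\langle\mathbf h_j,y-x_Y\rangle=0,\ j=1,\dots,k\}.$$
No $\hat f_j$ decreases, and at most $k$ coordinates in $Y$ remain fractional. The statement about rounding follows from Lemma 2.1(iii). □

The ratios cannot be raised, even though unrestricted lotteries beat them for every $k$.

**Example 3.2** Take two groups of $n/2$ elements, and the complete bipartite digraphs between them in the two directions. If $S$ contains fractions $a$ and $b$ of the groups, the criteria receive fractions $a(1-b)$ and $b(1-a)$ of their optima. The product is at most $\frac1{16}$, so one of them is at most $\frac14$.

For the symmetric case, take three groups of $n/3$ elements and the three complete bipartite graphs between them. Let $m_1,m_2,m_3$ be the means of $\sigma$ on the groups. The criteria receive fractions $(1-m_am_b)/2$, and some product $m_am_b$ is nonnegative.

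In both instances $\mathrm{OPT}_j/L_j=\Omega(n)$. So any constant ratio above $\frac14$, respectively $\frac12$, requires loss $\Omega(n)$, and hence also $\Omega(n)$ random elements. Larger $k$ is covered by repeating a criterion.

Next we show that an exponential number of random elements cannot be avoided.

**Theorem 3.3** For all large $k$:

(i) there are $k$ directed cut functions for which every $(\frac14,\rho)$-randomized solution has $\rho\ge2^{\Omega(k)}$;

(ii) there are $k$ undirected cut functions for which every $(\frac12,\rho)$-randomized solution has $\rho\ge2^{\Omega(k)}$.

*Proof* Let $C$ be the code of Fact 2.3, with $N$ the largest even number not exceeding $e^{p/8}$. Both instances use $O(p)$ criteria, so it suffices to show $\rho\ge2^{\Omega(p)}$.

(i) Let $X=C$. Take the $2p$ oriented criteria, together with $e_P$ and $e_{\bar P}$ for each $P=\{c:c_i=1\}$. For this $P$, the quantity $\lambda_P$ is the coordinate $w_i(\sigma)$.

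Each criterion reaches $\mathrm{OPT}/4$ in some outcome. By Fact 2.5, some outcome has $w_i\ge0$ and some outcome has $w_i\le0$. Two outcomes differ in at most $\rho$ elements, so $|w_i|\le2\rho$ in every outcome.

The oriented criteria require the left side in Lemma 2.4 to have nonnegative expectation. Hence $N\le8\rho^2$.

(ii) Let $X$ consist of three copies of $C$, and let $\sigma^a$ be the restriction of $\sigma$ to copy $a$. With the vectors of Fact 2.6, put
$$\mu_s(c)=\langle\mathbf g_s,(p,c)\rangle\in[0,2p].$$
Use the following $21p+18$ graphs:

- each $\Gamma_i$, placed on each copy separately;
- for each $s$ and each pair of copies, the complete bipartite graph between them with weights $\mu_s(c)\mu_s(c')$.

Let $\mathbf v^a=\sum_c\sigma^a_c\,(p,c)$ and $y^a_s=\langle\mathbf g_s,\mathbf v^a\rangle$. A graph of the second kind, between copies $a$ and $b$, has
$$\mathrm{cut}-\mathrm{OPT}/2=-y_s^ay_s^b/2.$$

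Fix one outcome. In any other outcome, each $y_s^a$ differs by at most $4p\rho$. Suppose that for some $s$ all three values $|y_s^a|$ exceed $4p\rho$. Then two of them have the same strict sign in every outcome, and the corresponding criterion fails. So for each $s$, some copy has $|y_s^a|\le4p\rho$.

One copy $a$ does so for at least $2(p+1)$ indices $s$. Fact 2.6 gives $\|\mathbf v^a\|_\infty\le4p^5\rho$. Therefore $\|\mathbf w(\sigma^a)\|_\infty\le6p^5\rho$ in every outcome. Lemma 2.4, applied to the graphs $\Gamma_i$ on this copy, yields $N\le72p^{10}\rho^2$. □

## 4 Existence and Non-existence of Deterministic Solutions

Simply rounding the point of Theorem 3.1 gives a loss bound exponential in $k$. By Theorem 3.3, a better choice of that point cannot reduce the number of fractional coordinates to a subexponential one. We therefore let the criteria decrease slightly while the point is made nearly integral.

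**Theorem 4.1** For any $k$ nonnegative submodular criteria, there is a set $S$ with $f_j(S)\ge\beta_j-\gamma L_j$ for all $j$, where
$$\gamma=3k+11k\ln\big(1+\min\{n/k,\,2^k\}\big).$$
Thus $S$ is a $(\frac14,\gamma)$-deterministic solution, and a $(\frac12,\gamma)$-deterministic solution if the criteria are symmetric.

*Proof* Let $x$ be the point of Theorem 3.1. For $y\in[0,1]^X$, define
$$g_j(y)=\frac{G_j(y)-G_j(x)}{L_j},\qquad m(y)=\sum_uy_u(1-y_u),$$
$$\Phi(y)=-\ln\sum_{j=1}^ke^{-g_j(y)}-11k\ln\big(k+m(y)\big).$$
Let $y$ maximize $\Phi$ over the cube, and write $m=m(y)$.

*We claim that $m<k$.* Suppose $m\ge k$, and restrict all matrices to the fractional coordinates of $y$. On these coordinates $\nabla^2\Phi\preceq0$.

Let $\lambda$ be the probability vector proportional to $(e^{-g_j(y)})_j$. The first term of $\Phi$ has Hessian $\sum_j\lambda_j\nabla^2g_j-V$. Here $V$ is the covariance matrix of the gradients $\nabla g_j$ under $\lambda$, so it has rank at most $k$. The second term has Hessian at least $\frac{22k}{k+m}I$.

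Let $H$ be the off-diagonal part of $\sum_j\lambda_j\nabla^2g_j$. The diagonal part is nonnegative by Lemma 2.2, so
$$H+\frac{22k}{k+m}\,I\preceq V.\tag{4.1}$$

Put $Q=\mathrm{diag}(y_u(1-y_u))$ and $M=Q^{1/2}HQ^{1/2}$. The symmetric matrix $M$ has trace zero. It is similar to $HQ$, whose absolute row sums are at most $8$ by Lemma 2.2. Hence $\|M\|\le8$.

Let $\Pi$ be the orthogonal projection onto the range of $Q^{1/2}VQ^{1/2}$. Multiply (4.1) by $Q^{1/2}$ on both sides, and take the trace against $I-\Pi$. Using $\operatorname{tr}Q=m$, $\|Q\|\le\frac14$ and $\operatorname{rank}\Pi\le k$, we obtain
$$0\ \ge\ -\operatorname{tr}(\Pi M)+\frac{22k}{k+m}\big(m-\operatorname{tr}(\Pi Q)\big)\ \ge\ -8k+22k\,\frac{m-k/4}{k+m}.$$
For $m\ge k$ the last fraction is at least $\frac38$, so the right side is positive. This contradiction proves the claim.

Now $\Phi(y)\ge\Phi(x)$ gives, for every $j$,
$$g_j(y)\ge-\ln\sum_ie^{-g_i(y)}\ge-\ln k-11k\ln\big(1+m(x)/k\big).$$
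Moreover $m(x)\le\min\{n,k2^k\}$ and $G_j(x)\ge\hat f_j(x)\ge\beta_j$.

Finally, let $S=\{u:y_u>\frac12\}$. We have $G_j(y)=\mathbf Ef_j(R)$ for a random set $R$ with marginal probabilities $y$, and
$$\mathbf E|R\,\Delta\,S|=\sum_u\min\{y_u,1-y_u\}\le2m<2k.$$
Thus $f_j(S)\ge G_j(y)-2kL_j$, and the theorem follows. □

**Theorem 4.2** For all large $n$ and $k$, there are $k$ directed cut functions on $n$ elements for which every $(\frac14,\gamma)$-deterministic solution has
$$\gamma=\Omega\big(\min\{k/\log k,\ \sqrt n\}\big).$$

*Proof* Let $t\ge2$ be a power of two and $p=\lceil8\ln t\rceil$. Take the code $C$ of Fact 2.3 with $N=t$, and a $t\times t$ Hadamard matrix $(h_{ab})$. The ground set is $\{1,\dots,t\}\times C$. We use $2p(t+1)$ criteria:

- each of the $2p$ oriented criteria, summed over the $t$ copies of $C$;
- $e_P$ and $e_{\bar P}$ for each of the $tp$ sets $P=\{(b,c):h_{ab}c_i=1\}$.

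Each such $P$ contains half of the elements, because $C$ is closed under negation.

Let $\sigma$ be a $(\frac14,\gamma)$-deterministic solution, with restriction $\sigma^b$ to copy $b$. Fact 2.5 gives
$$\Big|\sum_bh_{ab}\,w_i(\sigma^b)\Big|\le8\gamma\quad\text{for all }a,i.$$
The Hadamard matrix is $\sqrt t$ times an orthogonal matrix. Hence $\sum_bw_i(\sigma^b)^2\le64\gamma^2$ for every $i$.

Each criterion of the first kind has $L\le t/2$. Adding their $2p$ guarantees and applying Lemma 2.4 to every copy gives
$$-p\gamma t\ \le\ \sum_b\Big(\frac{\|\mathbf w(\sigma^b)\|_2^2}8-\frac{pt}{16}\Big)\ \le\ 8p\gamma^2-\frac{pt^2}{16}.$$
Thus $t^2\le128\gamma^2+16\gamma t$, which forces $\gamma>t/22$.

Choose the largest $t$ with $t^2\le n$ and $2p(t+1)\le k$. Then pad the instance with isolated elements and repeated criteria. □

### 4.1 Discussion on the Results

A uniformly random set has loss at most $\sqrt{(n/2)\ln2k}$ with probability at least $\frac12$. Together with Theorems 4.1 and 4.2, this shows that the optimal loss at ratio $\frac14$ is $\min\{k,\sqrt n\}$, up to factors logarithmic in $n$ and $k$.

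Non-monotonicity is essential to the lower bound. Let $\mathbf h_j$ be the vector of marginal values of $f_j$ along a fixed ordering of $X$. Then $f_j(S)\ge f_j(\emptyset)+\sum_{u\in S}h_{j,u}$, with equality at $S=X$. Spencer's theorem, in its standard form for arbitrarily many elements, gives a set with
$$f_j(S)\ge\tfrac12\big(f_j(\emptyset)+f_j(X)\big)-O(\sqrt k)\,L_j\quad\text{for all }j.$$
If each criterion is increasing or decreasing, this is a $(\frac12,O(\sqrt k))$-deterministic solution.

## 5 Algorithmic Results

The proof of Theorem 4.1 uses the optimal sets $O_j$, and finding them takes exponentially many value queries [11]. Substituting approximate optima would lower the ratio. We avoid them by reducing $(P)$ to a vector balancing game. Throughout this section, values and input probabilities are rational, and each criterion is scaled so that $L_j=1$. By submodularity, $L_j$ can be computed from the marginal values at $\emptyset$ and at the sets $X-u$.

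### 5.1 Reduction to Vector Balancing

We use the double greedy scheme of Buchbinder, Feldman, Naor and Schwartz [4]. Start with $A=\emptyset$ and $B=X$. In each round choose some $u\in B\setminus A$, and either add it to $A$ (write $s_u=1$) or remove it from $B$ (write $s_u=0$). At the end, $A=B=S$.

Fix $z\in[0,1]^X$ and let $r_u=\frac14+\frac{z_u}2$. For a criterion $f$ and an undecided element $u$, define
$$a_u=f(A+u)-f(A),\qquad b_u=f(B-u)-f(B),\qquad d_u=4r_ua_u-4(1-r_u)b_u.$$
The probabilities $r_u$ go back to Trevisan's rounding for conjunctions; see [3]. The next lemma is a form of the double greedy analysis that holds for arbitrary decisions. Ene and Nguyen [10, Lemma 3.1] give a closely related fractional inequality.

**Lemma 5.1** Let $f$ be nonnegative and submodular, and let $T$ be any random set with marginal probabilities $z$. For every order and every sequence of decisions,
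$$4f(S)\ge2\,\mathbf Ef(T)+\sum_u(s_u-r_u)\,d_u,$$
where $d_u$ is evaluated in the round that decides $u$.

*Proof* Consider $f(A)+f(B)+2\,\mathbf Ef((T\cup A)\cap B)$. It starts at no less than $2\,\mathbf Ef(T)$ and ends at $4f(S)$.

By submodularity, adding $u\notin T$ lowers $f((T\cup A)\cap B)$ by at most $b_u$. Likewise, removing $u\in T$ lowers it by at most $a_u$. In the other cases that set is unchanged. The round therefore raises our quantity by at least $\psi(s_u)$, where
$$\psi(s)=sa_u+(1-s)b_u-2(1-z_u)sb_u-2z_u(1-s)a_u.$$
The function $\psi$ is affine with slope $d_u$. Also $\psi(r_u)=(z_u-\frac12)^2(a_u+b_u)$, which is nonnegative by submodularity. □

Collect the numbers $d_u$ of the $k$ criteria into a vector $\mathbf d_u$. These vectors change in response to our decisions, so ordinary vector balancing does not apply. However, $a_u$ and $b_u$ lie in $[-1,1]$ and are nonincreasing over time. Each coordinate of $\mathbf d_u$ therefore has bounded total variation, and this turns out to be enough.

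### 5.2 Balancing Vectors That Move

**Lemma 5.2** Consider the following game with $n$ elements and given numbers $r_u\in[\frac14,\frac34]$.

- In each round, every undecided element shows a vector $\mathbf d_u\in[-5,5]^k$ whose entries are multiples of $1/n$.
- The player decides one element $u$, by choosing $s_u\in\{0,1\}$, and collects $(s_u-r_u)\mathbf d_u$.
- An adversary may then change the remaining vectors. Each coordinate of each vector has total variation at most $10$ over the game.

The player has a deterministic polynomial-time strategy for which the final sum has $\ell_\infty$ norm $O(k\log^3n)$.

*Proof* We maintain a *plan* for cancelling the collected sum, consisting of a coefficient $y_v$ for each undecided element. Initially $y=0$. The plan is kept thinly spread, so that a change in any one vector does little damage.

Let $U$ be the set of undecided elements, and put
$$m=|U|,\qquad K=\lceil32k\ln3n\rceil,\qquad\eta=K/m,\qquad\Psi(y)=\sum_{v\in U}\cosh(y_v/\eta).$$
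Hyperbolic cosine potentials are classical in balancing games [18]. Here the potential is applied to the plan instead of the collected sum. In Steps 1 and 2, assume $m\ge2k$.

*Step 1. There is a nonempty set $Y\subseteq U$ and an orthogonal projection matrix $(P_{uv})_{u,v\in Y}$ such that*
$$P_{uu}\le\eta/4\quad\text{and}\quad\mathbf d_u=\sum_{v\in Y}P_{uv}\mathbf d_v\qquad\text{for all }u\in Y.\tag{5.1}$$

We use outlier removal in the manner of Dunagan and Vempala [8]. Let $D$ be the integer matrix with rows $n\mathbf d_u$, and let $P$ be the orthogonal projection onto its column space. While some row has $\eta/4<P_{uu}<1$, delete that row and recompute $P$.

Such a deletion preserves the row space. By the matrix determinant lemma, it multiplies the product of the nonzero eigenvalues of $D^{\mathsf T}D$ by $1-P_{uu}<e^{-\eta/4}$. This product is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. Initially it is at most $(25n^4)^k$, because $\operatorname{tr}D^{\mathsf T}D\le25n^4$. So the number of deletions is at most $4k\ln(25n^4)/\eta<m/2$.

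More than $k$ rows therefore remain. At most $k$ of them have $P_{uu}=1$, and those have $P_{uv}=0$ for all $v\ne u$. Let $Y$ consist of the other remaining rows. Since $PD=D$, (5.1) holds.

*Step 2. For every plan $y$, there are $u\in U$, $s\in\{0,1\}$ and $y'\in\mathbb R^U$ such that*
$$(s-r_u)\mathbf d_u+\sum_{v\in U}y'_v\mathbf d_v=\sum_{v\in U}y_v\mathbf d_v\tag{5.2}$$
*and $\Psi(y')\le\Psi(y)+n$.*

Let $y^*$ minimize $\Psi$ among the plans with the same value of $\sum_vy_v\mathbf d_v$, and put $\zeta_v=y_v^*/\eta$. By Lagrange multipliers, there is $\boldsymbol\lambda\in\mathbb R^k$ with $\sinh\zeta_v=\langle\boldsymbol\lambda,\mathbf d_v\rangle$ for all $v$. Hence (5.1) gives
$$\sum_{v\in Y}P_{uv}\sinh\zeta_v=\sinh\zeta_u\qquad(u\in Y).$$

For $u\in Y$, take $s=1$ if $\zeta_u\ge0$ and $s=0$ otherwise. Put $\xi=s-r_u$, so that $\frac14\le|\xi|\le\frac34$. Define $y'_v=y^*_v-\xi P_{uv}$ for $v\in Y$, and $y'_v=y^*_v$ elsewhere. Then (5.2) holds.

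We have $|P_{uv}|\le\sqrt{P_{uu}P_{vv}}\le\eta/4$. For $|\delta|\le\frac12$, Taylor's theorem gives $\cosh(\zeta+\delta)\le\cosh\zeta+\delta\sinh\zeta+\delta^2\cosh\zeta$. Therefore
$$\Psi(y')-\Psi(y^*)\le-\frac{|\sinh\zeta_u|}{4\eta}+\frac1{\eta^2}\sum_{v\in Y}P_{uv}^2\cosh\zeta_v.$$
Average this over $u\in Y$, using $\sum_uP_{uv}^2=P_{vv}\le\eta/4$. The average is at most
$$\frac1{4\eta|Y|}\sum_{v\in Y}\big(\cosh\zeta_v-|\sinh\zeta_v|\big)\le\frac1{4\eta}\le n.$$
So some $u$ has the required property.

*Step 3. The strategy.* While $m\ge2k$, choose $(u,s,y')$ satisfying (5.2) with $\Psi(y')\le\Psi(y)+n+1$. Decide $u$ and discard $y'_u$. Round the other coefficients toward zero to multiples of $n^{-2}$. Once $m<2k$, decide the remaining elements arbitrarily and discard their coefficients as they leave.

Discarding a coefficient, rounding toward zero and increasing $\eta$ cannot increase $\Psi$. Changes to the vectors do not affect it. So $\Psi\le n+n(n+1)\le3n^2$ throughout, and
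$$|y_v|\le2\eta\ln3n.\tag{5.3}$$

To find $(u,s,y')$, try all $2m$ pairs $(u,s)$. For each, minimize the convex function $\Psi$ to additive error $1$ over the polytope given by (5.2) and $|y'_v|\le2\eta\lceil\ln3n\rceil$. The solution from Step 2 lies in one of these polytopes. The ellipsoid method does this in polynomial time [12], and the rounding keeps the encoding lengths bounded.

*Step 4. The final sum.* Track the collected sum plus $\sum_{v\in U}y_v\mathbf d_v$. This vector starts at zero and ends at the final sum. By (5.2), it changes only in the following ways, where the bounds apply to each coordinate.

- Rounding contributes at most $5/n$ per round.
- Each of the fewer than $2k$ arbitrary decisions contributes at most $5$.
- The changes to $\mathbf d_u$ and the discarding of $y_u$ together contribute at most $15$ times the largest value ever taken by $|y_u|$.

Suppose $u$ is decided when $m_u$ elements are undecided. By (5.3), $|y_u|$ never exceeds $2K\ln(3n)/m_u$. The numbers $m_u$ run through $1,\dots,n$. So the final sum has norm at most
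$$5+10k+30K\,(\ln3n)(1+\ln n)=O(k\log^3n).\qquad\square$$

### 5.3 Polynomial-time Algorithm for Deterministic Solution

**Theorem 5.3** Let $k$ nonnegative submodular criteria be given by value oracles, and let $z\in[0,1]^X$. A deterministic algorithm, using $O(kn^2)$ queries and time polynomial in $n$, $k$ and the encoding lengths, finds a set $S$ such that
$$f_j(S)\ge\tfrac12\,\mathbf Ef_j(T)-O(k\log^3n)\,L_j$$
for every $j$ and every random set $T$ with marginal probabilities $z$.

For $z=(\frac12,\dots,\frac12)$, the set is a $(\frac14,O(k\log^3n))$-deterministic solution. If the criteria are symmetric, it is a $(\frac12,O(k\log^3n))$-deterministic solution.

*Proof* In the definition of $d_u$, round $4r_ua_u$ and $4(1-r_u)b_u$ down to multiples of $1/n$. Each rounded term is still nonincreasing over time. So the rounded $d_u$ lies in $[-5,5]$, has total variation at most $8+2/n\le10$, and differs from the true value by at most $1/n$.

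Run the strategy of Lemma 5.2 on the rounded vectors, and apply Lemma 5.1 to each criterion. Each round uses $O(kn)$ queries. For the last statements, take $T$ uniform on $\{O_j,\bar O_j\}$ in the inequality for criterion $j$. □

The factor $\frac12$ is best possible for every $k\ge2$. In the first instance of Example 3.2, a fair coin between the two groups gives both criteria half of their optima. No single set gives both more than a quarter.

For cut functions, the algorithm also controls the error on both sides.

**Corollary 5.4** Given $k$ graphs on the same $n$ vertices with nonnegative edge weights, total weights $W_j$ and maximum weighted degrees $\Delta_j$, one can find in deterministic polynomial time a cut $S$ with
$$|\mathrm{cut}_j(S)-W_j/2|=O(k\log^3n)\,\Delta_j\quad\text{for all }j.$$
The same holds for digraphs with $W_j/4$ in place of $W_j/2$.

*Proof* Take $z=(\frac12,\dots,\frac12)$, so that $d_u=2(a_u-b_u)$. Since $f(\emptyset)=f(X)=0$, summing the changes in $f(A)+f(B)$ gives
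$$4f(S)=\sum_u(a_u+b_u)+\sum_u(s_u-\tfrac12)\,d_u.$$
For a digraph, $a_u+b_u$ is the weight of the arcs between $u$ and the other undecided vertices. So the first sum is the total weight. For an undirected graph it is twice the total weight. Lemma 5.2 bounds the second sum, and $L_j\le\Delta_j$. □

## 6 Concluding Remarks

The limiting ratios of [7] are attained by a single set, up to an additive loss bounded in terms of the number of criteria. For general criteria we have determined the order of that loss up to logarithmic factors. Two questions remain.

- Our best bound independent of $n$ is $O(k^2)$, while the lower bound is $\Omega(k/\log k)$. Is loss $O(k)$ always attainable, and can it be attained in polynomial time?
- Theorem 4.2 uses directed cuts to enforce linear constraints, and we have no matching lower bound on the loss for symmetric criteria. Theorem 3.3 shows that symmetry does not remove the exponential number of random elements. Does it reduce the additive loss?
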